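\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newcommand{\NP}{\mathrm{NP}}
\newcommand{\PP}{\mathrm{PP}}
\newcommand{\Ppoly}{\mathrm{P/poly}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\R}{\mathcal{R}}

\title{Merging Knowledge Bases That Almost Agree:\\
Approximating the Best Renaming with an NP Oracle}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Two sources may give different names to the same variables and also
disagree on some models. A natural correction is the permutation of the
variables that minimizes the number of assignments on which they differ.
We show that this number can be compiled. A randomized algorithm with an
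NP oracle, running in time polynomial in the input and in $1/\epsilon$,
turns two formulae into an ordinary circuit that, with high probability,
gives the number within a factor $1\pm\epsilon$ for all permutations at
once. The best renaming can therefore be approximated within $1+\epsilon$
with an NP oracle, although the exact problem is $\NP^{\PP}$-complete.
The result extends to graded knowledge bases and to efficiently
computable actions of groups of at most exponential order. Unless
$\NP\subseteq\Ppoly$, no such compilation exists for non-injective
substitutions, generalizations, or particularizations.
\end{abstract}

\section{Introduction}

Belief revision and merging usually resolve conflicts by minimizing a
distance \cite{dalal,kp}. Such a distance is meaningful only if the
sources use each variable in the same sense. Liberatore \cite{lib}
dropped this assumption. In his model the sources make mistakes, among
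them mistakes about names, and the merger has to undo them. When nothing
is known about their likeliness, he proposes to prefer the corrections
that change few names and make the knowledge bases similar, where
similarity is measured by counting models. His complexity analysis only
covers a simpler operator that ignores similarity. This leaves the
question of how the most similar renaming can be found.

\begin{example}
Two branches of a bicycle shop keep rules telling which combinations of
two hundred options can be assembled. The rules come from the same
catalogue, but each branch has numbered the options in its own way and
has added a few exceptions. The owner now wants a single set of rules.

Looking for a renumbering that makes the rules equivalent is useless:
because of the exceptions, there is none. Testing on random combinations
is also useless. Nearly all combinations are rejected by both branches,
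so every renumbering looks perfect. The owner needs to tell a renumbering
with fifty disagreements from one with a billion, out of $2^{200}$
combinations.
\end{example}

The number of disagreements must thus be estimated with a small
\emph{relative} error. For one given renaming, this can be done with an
NP oracle by approximate counting \cite{stock,jvv}. Searching over all
renamings adds a quantifier, and leads to a $\Sigma^p_2$ oracle. We know
of no better published bound, for any finite approximation factor.

Earlier work concerns two related problems. The first is formula
isomorphism, which asks whether the minimum is zero \cite{brs}. It is
coNP-hard and in $\Sigma^p_2$, and Agrawal and Thierauf \cite{at} proved
that it is not $\Sigma^p_2$-complete unless the polynomial hierarchy
collapses; see \cite{crist} for a recent account. The second is
approximate isomorphism with an additive error proportional to the number
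of all assignments \cite{av,bcelr}. These are the two approaches that
fail in the example.

We prove that an NP oracle suffices for relative error, whatever the
value of the minimum. In fact, the oracle can do all its work before any
renaming is proposed. Given $K_1$, $K_2$, and $\epsilon$, a randomized
polynomial-time algorithm with an NP oracle builds a circuit $C$, without
oracle gates, such that with high probability
\[
(1-\epsilon)\,d(\pi K_1,K_2)\;\le\;C(\pi)\;\le\;
(1+\epsilon)\,d(\pi K_1,K_2)
\quad\mbox{for every permutation $\pi$,}
\]
where $d$ is the number of assignments on which two formulae differ
(Theorem~\ref{two}). Without preprocessing, even checking
$d(\pi K_1,K_2)=0$ for a given $\pi$ is coNP-complete. The distance is
therefore approximately compilable, in the sense of Cadoli et al.\
\cite{cdls}. Minimizing $C$ is an ordinary NP optimization problem. This
also implements Liberatore's ranking up to a small additive error, for
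any number of sources, provided that renamings are injective and the only
constraint on the result is consistency with a given formula.

The proof rests on a structural fact. Consider all renamings that change
a knowledge base on at most $r$ assignments. There may be exponentially
many of them. Nevertheless, some set of $O(r\,n\log n)$ assignments
contains one end of every move that any of them makes between a model and
a non-model. We find such a set, sample from it, and use the sample to
pass from $r$ to $r/2$.

Several ideas in this argument have a history. Growing a list of group
elements until its subproducts run out of room is the cube-doubling
method of Babai and Szemer\'edi \cite{bs}, which we use in an entropy
form. Counting subproducts has also been used to sparsify Cayley graphs
\cite{hlmpz}. Sampling in proportion to an upper bound on the terms of a
sum is standard \cite{ls}. Vishkin \cite{vish} used small samples to rule
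out shifts in exact string matching. When a formula is compared with
itself and the transformations only negate variables, the existence of a
small estimator follows from code sparsification \cite{kps}, applied to
the squared Fourier coefficients. That argument does not cover
permutations of variables.

\section{A Model of the Mistakes}

Let $X$ be a set of $n$ variables. A \emph{knowledge base} is a formula
or circuit over $X$, regarded as a function from $\{0,1\}^n$ to
$\{0,1\}$. A \emph{graded knowledge base} is a circuit that outputs a
non-negative integer in binary, such as the implausibility of an
assignment. In both cases, the distance is
\[
d(K,L)=\sum_{x\in\{0,1\}^n}|K(x)-L(x)| .
\]

A \emph{renaming} is a permutation $\pi$ of $X$. The set $X$ may contain
spare variables, so that a variable can be given a new name. We write
$\pi K$ for the result of replacing each variable $v$ by $\pi(v)$, and
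$\pi x$ for the assignment that gives $\pi(v)$ the value that $x$ gives
$v$. Hence $d(\pi K,\pi L)=d(K,L)$, and
\begin{equation}\label{dist}
d(\pi K_1,K_2)=\sum_x |K_1(x)-K_2(\pi x)| .
\end{equation}

We need only two properties of renamings: they can be undone, and
composing them produces only exponentially many maps. All logarithms are
in base two, except for $\ln$.

\begin{definition}
A \emph{reversible family} $\G$ on $\Omega=\{0,1\}^N$, with integer bound
$\ell\ge1$, is a set of bijections of $\Omega$ that generates a group of
at most $2^\ell$ elements. Its members are encoded by strings of a fixed
length. The family is given by $\ell$ in unary and by circuits that
recognize the encodings and compute $gx$ and $g^{-1}x$ from $g$ and $x$.
\end{definition}

Renamings form a reversible family with $\ell=O(n\log n)$. So do
renamings that may also negate variables. The invertible affine maps of
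$\{0,1\}^n$ form one with $\ell=n^2+n$.

\begin{definition}
Let $\rho$ be a pseudometric on $\Omega$ with integer values, given by a
circuit. The \emph{displacement} of a bijection $g$ is
\[
\|g\|=\sum_{x\in\Omega}\rho(x,gx).
\]
\end{definition}

The bijections are not required to preserve $\rho$. The basic case is
$\rho(x,y)=|K(x)-K(y)|$, where $\|\pi\|=d(\pi K,K)$. Since $h$ is a
bijection, the triangle inequality gives
\begin{equation}\label{subadd}
\|gh\|\le\sum_x\rho(x,hx)+\sum_x\rho(hx,ghx)=\|h\|+\|g\| .
\end{equation}

By an \emph{oracle algorithm} we mean a randomized algorithm with an NP
oracle that receives a number $0<\eta<1/2$ and succeeds with probability
at least $1-\eta$. Its running time is polynomial in the size of the
input, in $\log(1/\eta)$, and in the inverse of the accuracy parameter,
if there is one. The circuits it outputs contain neither oracle gates nor
random bits.

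We use two known oracle algorithms. Given a circuit that accepts a
non-empty set $T$, the first estimates $|T|$ within a factor $1\pm\beta$
\cite{stock,jvv}. The second either reports failure or returns a
uniformly distributed element of $T$ \cite{bgp}.

\section{The Covering Process}

We fix a reversible family $\G$ and a pseudometric $\rho$. To estimate
small displacements by sampling, we have to know where their non-zero
terms are. No small set of points need contain them all.

\begin{example}
Let $K$ have a single model $z$, in which half of the variables are true,
and let $\rho(x,y)=|K(x)-K(y)|$. A renaming $\pi$ that moves $z$ has
displacement two. The non-zero terms are those of $x=z$ and
$x=\pi^{-1}z$. As $\pi$ varies, the second point ranges over
exponentially many assignments. However, each of the pairs $(x,\pi x)$
that contribute has $z$ at one end.
\end{example}

We therefore allow the cost of a move to be charged to either end.

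\begin{definition}
A \emph{cover} of $P\subseteq\G$ is a function $q$ from $\Omega$ to the
non-negative integers such that
\[
\rho(x,gx)\le q(x)+q(gx)\qquad\mbox{for all $g\in P$ and $x\in\Omega$.}
\]
Its \emph{weight} is $\sum_x q(x)$.
\end{definition}

An inequality of this form defines Haj{\l}asz gradients in analysis
\cite{haj}. Summing it over $x$ shows that the weight is at least half
the displacement of any member of $P$. This lower bound can be attained
within a factor $O(\ell)$, however large $P$ is.

\begin{lemma}\label{cover}
Let $P\subseteq\G$ be given by a circuit, and let $\|g\|\le r$ for all
$g\in P$. An oracle algorithm finds a circuit for a cover of $P$ of
weight at most $40\ell r$. The polynomial bound on the size of this
circuit does not depend on the circuit for $P$.
\end{lemma}

\begin{proof}
Let $t$ be the least multiple of $20$ with $t\ge200\ln(2\ell\,2^N/\eta)$.
The algorithm works in rounds $k=0,\ldots,2\ell-1$. At the beginning of
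round $k$ it has elements $g_1,\ldots,g_k$ of $P$. They define the random
bijection
\[
W_k=g_1^{e_1}\cdots g_k^{e_k},
\]
where $e_1,\ldots,e_k$ are independent fair bits, and $W_0$ is the
identity. The round consists of three steps.

\begin{enumerate}
\item Draw $t$ independent copies $w_1,\ldots,w_t$ of $W_k$, stored as
words in $g_1,\ldots,g_k$.

\item Build a circuit for $q$, where $q(x)$ is the $(t/20)$-th largest
entry of the list $\rho(x,w_1x),\ldots,\rho(x,w_tx)$.

\item Use the oracle to search for $g\in P$ and $x\in\Omega$ with
\begin{equation}\label{viol}
\rho(x,gx)>q(x)+q(gx).
\end{equation}
If there are none, output $q$. Otherwise, set $g_{k+1}=g$.
\end{enumerate}

The algorithm fails if no round produces an output. Any output is a cover
by Step~3. Its circuit contains only the sampled words and evaluations of
$\rho$ and of the action, so its size is as claimed. At least $t/20$
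entries of the list are at least $q(x)$. Summing over $x$ and using
(\ref{subadd}), we obtain
\[
\sum_x q(x)\le\frac{20}{t}\sum_{i=1}^t\|w_i\|\le20kr\le40\ell r .
\]

It remains to bound the probability of failure. Call round $k$
\emph{accurate} if its function $q$ satisfies
\begin{equation}\label{acc}
\Pr[\rho(y,W_ky)>q(y)]\le1/10\qquad\mbox{for every $y\in\Omega$,}
\end{equation}
where the probability is over fresh bits $e_1,\ldots,e_k$.

Fix $g_1,\ldots,g_k$ and $y$. Let $\theta$ be the least non-negative
integer such that $\Pr[\rho(y,W_ky)>\theta]\le1/10$. By minimality,
$\Pr[\rho(y,W_ky)\ge\theta]>1/10$. By Hoeffding's inequality, with
probability at least $1-\exp(-t/200)$ at least $t/20$ of the samples
satisfy $\rho(y,w_iy)\ge\theta$. In that case $q(y)\ge\theta$, and
(\ref{acc}) holds at $y$. A union bound over points and rounds shows that
all rounds performed are accurate with probability at least $1-\eta$.

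Now fix a run whose rounds are all accurate, and suppose that round $k$
finds $g$ and $x$ satisfying (\ref{viol}). Then $W_{k+1}=W_kg^e$, where
$e$ is a fair bit independent of $W_k$. We can guess $e$ from $W_{k+1}$:
guess $0$ if and only if $\rho(x,W_{k+1}x)\le q(x)$.

If $e=0$, then $W_{k+1}x=W_kx$, and the guess is correct with probability
at least $9/10$ by (\ref{acc}) at $y=x$. If $e=1$, then
$W_{k+1}x=W_k(gx)$. By (\ref{acc}) at $y=gx$, with probability at least
$9/10$ this point is within $q(gx)$ of $gx$. Its distance from $x$ is
then at least $\rho(x,gx)-q(gx)>q(x)$, and the guess is again correct.

Let $H$ denote Shannon entropy. By Fano's inequality, $H(e\mid W_{k+1})$
is at most the binary entropy of $1/10$, which is less than $1/2$.
Multiplication by $g$ is a bijection of the generated group, so
$H(W_{k+1}\mid e)=H(W_k)$. Therefore
\[
H(W_{k+1})=H(W_{k+1}\mid e)+H(e)-H(e\mid W_{k+1})>H(W_k)+1/2 .
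\]
If all $2\ell$ rounds found a violation, we would have
$H(W_{2\ell})>\ell$. This is impossible, since $W_{2\ell}$ takes at most
$2^\ell$ values. Hence some round outputs a cover.
\end{proof}

The factor $\ell$ cannot be avoided for general families. Let $\Omega$
consist of $\ell$ pairs of points, let distinct points be at distance
one, and let each of the $\ell$ members of $P$ exchange the points of one
pair. Every displacement is two, but every cover has weight at least
$\ell$.

\section{Estimating the Distances}

A cover of small weight gives one sampling distribution that is good for
all members of $P$.

\begin{lemma}\label{estimate}
Let $q$ be a cover of $P\subseteq\G$ of weight at most $40\ell r$, given
by a circuit, and let $0<\alpha\le1$. An oracle algorithm, which does not
need to know $P$, builds a circuit $E$ with rational output such that
\[
\bigl|E(g)-\|g\|\bigr|\le\alpha r\qquad\mbox{for all $g\in P$.}
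\]
\end{lemma}

\begin{proof}
Let $V$ be the weight of $q$. The oracle can tell whether $V=0$, in which
case all displacements in $P$ are zero and we output $E=0$. Otherwise,
define
\[
c_g(x)=\frac{\rho(x,gx)}{q(x)+q(gx)},
\qquad
a_g(x)=c_g(x)+c_g(g^{-1}x),
\]
where $c_g(x)=0$ if the denominator is zero. For $g\in P$, the cover
inequality gives $0\le a_g(x)\le2$ and
\[
\|g\|=\sum_x c_g(x)\bigl(q(x)+q(gx)\bigr)=\sum_x q(x)\,a_g(x).
\]
Thus $\|g\|/V$ is the expected value of $a_g(x)$ when $x$ is drawn with
probability $q(x)/V$.

The set $T=\{(x,i)\mid 0\le i<q(x)\}$ is recognized by a circuit and has
$V$ elements. The first component of a uniform element of $T$ has the
required distribution. Let $\beta=\alpha/(120\ell)$. With total failure
probability at most $\eta/2$, compute $\widetilde V$ with
$|\widetilde V-V|\le\beta V$, and draw independent points
$x_1,\ldots,x_s$ from this distribution, where
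$s=\lceil2\beta^{-2}\ln(2^{\ell+2}/\eta)\rceil$. Output a circuit for
\[
E(g)=\frac{\widetilde V}{s}\sum_{i=1}^s a_g(x_i).
\]

For a fixed $g\in P$, Hoeffding's inequality shows that the sample mean
differs from $\|g\|/V$ by more than $\beta$ with probability at most
$2\exp(-s\beta^2/2)$. There are at most $2^\ell$ bijections in $P$, so
the probability that this happens for any of them is at most $\eta/2$.
Otherwise, since the sample mean is at most two, the error of $E(g)$ is
at most $2\beta V+\beta V\le\alpha r$.
\end{proof}

These lemmas need a circuit that recognizes transformations of small
displacement, and recognizing them is the problem we started from.
However, the estimates at one scale provide such a circuit for the next.
At the largest scale, every transformation qualifies.

\begin{theorem}\label{main}
Given a reversible family $\G$, an integer-valued pseudometric $\rho$ as
a circuit, and $0<\epsilon\le1$, an oracle algorithm builds a circuit $C$
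with integer output such that
\[
\bigl|C(g)-\|g\|\bigr|\le\epsilon\,\|g\|\qquad\mbox{for all $g\in\G$.}
\]
\end{theorem}

\begin{proof}
Let $\rho$ have $b$ output bits, and set $J=N+b$ and $r_j=2^{J-j}$. We
construct circuits for sets
$P_0\supseteq P_1\supseteq\cdots\supseteq P_{J+1}$ such that
$\|g\|\le r_j$ for all $g\in P_j$. This holds for $P_0=\G$.

For $j=0,\ldots,J$, apply Lemma~\ref{cover} to $P_j$ and $r_j$, and then
Lemma~\ref{estimate} with $\alpha=\epsilon/8$. Each call is given failure
probability $\eta/(2J+2)$, and we assume that none fails. The result is a
circuit $E_j$ whose error on $P_j$ is at most $\epsilon r_j/8$. Define
\[
P_{j+1}=\{g\in P_j\mid E_j(g)\le3r_j/8\}.
\]
If $g\in P_{j+1}$, then $\|g\|\le3r_j/8+r_j/8=r_{j+1}$, as required. If
$g\in P_j\setminus P_{j+1}$, then $\|g\|>3r_j/8-r_j/8=r_j/4$, and so
\[
\bigl|E_j(g)-\|g\|\bigr|\le\epsilon r_j/8\le\epsilon\,\|g\|/2 .
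\]

The circuit $C$ looks for the first $j$ such that $E_j(g)>3r_j/8$. If it
finds one, then $g\in P_j\setminus P_{j+1}$, and it outputs an integer
nearest to $E_j(g)$. Since $\|g\|$ is itself an integer, rounding at most
doubles the error. If there is no such $j$, it outputs zero. This is
exact, since then $g\in P_{J+1}$ and $\|g\|\le1/2$.

By Lemma~\ref{cover}, the bound on the size of the cover does not depend
on the circuit for $P_j$. Hence all circuits $E_j$ obey the same
polynomial bound. The circuit for $P_j$ only checks the encoding of $g$
and evaluates $E_0,\ldots,E_{j-1}$. All sizes and the running time are
therefore polynomial.
\end{proof}

Two knowledge bases are compared by placing them side by side.

\begin{theorem}\label{two}
Given two knowledge bases $K_1$ and $K_2$, possibly graded, and
$0<\epsilon\le1$, an oracle algorithm builds a circuit $C$ with integer
output such that, for every renaming $\pi$,
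\[
|C(\pi)-d(\pi K_1,K_2)|\le\epsilon\,d(\pi K_1,K_2).
\]
The same holds for $D(g)=\sum_x|K_1(x)-K_2(gx)|$, where $g$ ranges over
any given reversible family on the assignments.
\end{theorem}

\begin{proof}
By (\ref{dist}), it is enough to prove the second claim. On
$\{0,1\}^n\times\{1,2\}$, define the pseudometric
$\rho((x,i),(y,j))=|K_i(x)-K_j(y)|$. To each $g$ associate the involution
\[
\hat g(x,1)=(gx,2),\qquad \hat g(y,2)=(g^{-1}y,1).
\]
A product of these maps either preserves the two copies of $\{0,1\}^n$ or
exchanges them, and acts on each through an element of the original
group. They therefore form a reversible family with bound $2\ell+1$.
Moreover, $\|\hat g\|=2D(g)$. Apply Theorem~\ref{main} with accuracy
$\epsilon/2$, halve the output, and round it to a nearest integer.
\end{proof}

The graded case includes Bayesian networks over Boolean variables with
rational tables. After multiplying the two joint distributions by a
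common denominator, $d$ is proportional to their total variation
distance.

\section{The Renaming Merging Operator}

Once the distances are compiled, selecting a renaming no longer involves
counting.

\begin{corollary}\label{best}
Given $K_1$, $K_2$, and $0<\epsilon\le1$, an oracle algorithm finds a
renaming $\pi$ such that
\[
d(\pi K_1,K_2)\le(1+\epsilon)\min_\sigma d(\sigma K_1,K_2).
\]
For $k$ given in unary, deciding whether the minimum is at most $k$ is in
$\mathrm{BPP}^{\NP}$.
\end{corollary}

\begin{proof}
Build $C$ with accuracy $\epsilon/3$, and find a renaming that minimizes
it by binary search with the oracle. The loss is at most a factor
$(1+\epsilon/3)/(1-\epsilon/3)\le1+\epsilon$.

For the second claim, use accuracy $1/(k+2)$. Distances up to $k$ are
then computed exactly, and larger ones have estimates greater than $k$.
One more query tells whether $C(\pi)\le k$ for some $\pi$.
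\end{proof}

Liberatore \cite{lib} asks that merging recover the original knowledge,
and shows that this is not always possible. The names can be aligned if
both sources describe the same knowledge base and their errors are small
compared with the effect of a wrong renaming. Call $\tau$ a
\emph{symmetry} of $S$ if $d(\tau S,S)=0$.

\begin{corollary}
Let $K_i=\sigma_iS_i$ for $i=1,2$, where $\sigma_1,\sigma_2$ are
renamings and $d(S_1,S)+d(S_2,S)\le r$ for some knowledge base $S$ and
integer $r$. Assume that $d(\tau S,S)>(2+\epsilon)r$ for every renaming
$\tau$ that is not a symmetry of $S$. From $K_1$, $K_2$, and
$0<\epsilon\le1$ alone, an oracle algorithm finds a renaming $\pi$ such
that $\sigma_2^{-1}\pi\sigma_1$ is a symmetry of $S$.
\end{corollary}

\begin{proof}
The renaming $\sigma_2\sigma_1^{-1}$ brings $K_1$ within $r$ of $K_2$.
Take $\pi$ from Corollary~\ref{best}, and let
$\tau=\sigma_2^{-1}\pi\sigma_1$. Then $d(\tau S_1,S_2)\le(1+\epsilon)r$.
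The triangle inequality gives $d(\tau S,S)\le(2+\epsilon)r$.
\end{proof}

The constant two cannot be lowered by any method. If
$0<d(\tau S,S)\le2r$, let $K_2=S$, with $\sigma_2$ the identity, and let
$K_1$ be within $r$ of both $S$ and $\tau S$. Then $\sigma_1$ may be
either the identity or $\tau$, and no $\pi$ is right in both cases.

We now consider $m$ sources $K_1,\ldots,K_m$, not graded. In \cite{lib},
the result of merging has to imply a formula $A$ and be consistent with a
formula $B$. We take $A=\top$, a restriction explained by
Theorem~\ref{hard} below.

\begin{definition}
A tuple of renamings $\bar\pi=(\pi_1,\ldots,\pi_m)$ is \emph{admissible}
if $B\wedge\bigwedge_i\pi_iK_i$ is satisfiable. Its \emph{rank} is
\[
\R(\bar\pi)=\sum_i|\pi_i|+\sum_{i<j}\log\bigl(1+d(\pi_iK_i,\pi_jK_j)\bigr),
\]
where $|\pi_i|$ is the number of variables of $K_i$ that $\pi_i$ moves.
Let $\R^*$ be the least rank of an admissible tuple. For $\gamma\ge0$,
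the formula $M_\gamma$ is the disjunction of $\bigwedge_i\pi_iK_i$ over
the admissible tuples of rank at most $\R^*+\gamma$.
\end{definition}

The formula $M_0$ is the result of the renaming merging operator of
\cite{lib}, restricted to injective renamings. The ranking printed there
has a similarity measure inside the logarithm. We use the number of
disagreements, so that low ranks go to similar knowledge bases, as that
paper intends. The number of agreements is $d(K,\neg L)$, and the next
proof applies equally if it is used instead, with either sign before the
logarithm.

\begin{theorem}\label{merge}
Given $K_1,\ldots,K_m$, $B$, and $0<\gamma\le1$, an oracle algorithm
either determines that no tuple is admissible, or finds:
\begin{enumerate}
\item an admissible tuple of rank at most $\R^*+\gamma$; and
\item a propositional formula $M$, over $X$ and new variables $Z$, such
that $M_0\models\exists Z.M$ and $\exists Z.M\models M_\gamma$.
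\end{enumerate}
\end{theorem}

\begin{proof}
Admissibility is an NP predicate, so one query tells whether an
admissible tuple exists. Assume that one does.

Apply Theorem~\ref{two} to each pair $K_i,K_j$, with
$\epsilon=\gamma/(6m^2)$ and failure probability $\eta/m^2$. On input
$\pi_j^{-1}\pi_i$, the resulting circuit estimates
$d(\pi_iK_i,\pi_jK_j)$. Using this estimate changes the corresponding
logarithm by at most $-\log(1-\epsilon)\le2\epsilon$. Evaluate each
logarithm in fixed-point arithmetic within $\epsilon$. This gives a
circuit $\widetilde\R$ that differs from $\R$ by at most
$3\epsilon m^2/2=\gamma/4$ on every tuple.

By binary search with the oracle, find the minimum $\widetilde\R^*$ of
$\widetilde\R$ over the admissible tuples, and a tuple attaining it. We
have $|\widetilde\R^*-\R^*|\le\gamma/4$. Let $T$ be the set of admissible
tuples with $\widetilde\R\le\widetilde\R^*+\gamma/2$. Then $T$ contains
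every admissible tuple of rank $\R^*$, and each of its members has rank
at most $\R^*+\gamma$. The tuple found is in $T$, which proves the first
claim.

The statement that an assignment satisfies $\bigwedge_i\pi_iK_i$ for some
$\bar\pi\in T$ has a polynomial-size verifying circuit. Let $M$ be its
translation into a formula, with variables $Z$ for the witness and the
gates.
\end{proof}

After $M$ is built, a query $Q$ over $X$ is answered by the single test
$M\models Q$. Every conclusion drawn this way follows from the exact
operator $M_0$. Conversely, every conclusion that holds in all admissible
scenarios within $\gamma$ of the best is drawn.

\section{Complexity Results}

The NP oracle in Corollary~\ref{best} is needed: for $K_2=\bot$, any
finite-factor approximation of the minimum decides whether $K_1$ is
satisfiable. Theorem~\ref{two} thus makes approximating the minimum
equivalent to satisfiability, under randomized Turing reductions. We now
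show what happens if we ask for the exact minimum, replace equivalence by
implication, or drop injectivity.

\begin{theorem}\label{hard}
Let the input contain two formulae $K_1$ and $K_2$ over $X$.
\begin{enumerate}
\item Deciding whether $d(\pi K_1,K_2)\le k$ for some renaming $\pi$,
with $k$ in binary, is $\NP^{\PP}$-complete.
\item Deciding whether $\pi K_1\models K_2$ for some renaming $\pi$ is
$\Sigma^p_2$-complete.
\item Deciding whether $\sigma K_1\equiv K_2$ for some substitution
$\sigma:X\to X$, not necessarily injective, is $\Sigma^p_2$-complete.
\end{enumerate}
\end{theorem}

\begin{proof}
Membership: guess the map, and make one PP query for the first problem or
one coNP query for the others.

Hardness: let $F$ be a formula over $U=\{u_1,\ldots,u_a\}$ and
$Y=\{y_1,\ldots,y_b\}$, with $b\ge2$. Deciding $\exists U\forall Y.F$ is
$\Sigma^p_2$-complete. Deciding whether some assignment to $U$ makes $F$
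true on more than half of the assignments to $Y$ is the
$\NP^{\PP}$-complete problem E-MAJSAT \cite{lgm}.

For the first two claims, add variables $u_0,y_0,u_0',\ldots,u_a'$, and
let
\[
K_1=\bigwedge_{i=0}^a(u_i\wedge\neg u_i'),
\qquad
K_2=\bigwedge_{i=0}^a(u_i\oplus u_i')\wedge
\bigl(u_0\leftrightarrow(y_0\vee F)\bigr).
\]
Then $K_1$ has $s=2^{b+1}$ models and $K_2$ has $2^as$. If $\lambda$ is
the fraction of the models of $\pi K_1$ that satisfy $K_2$, then
\[
d(\pi K_1,K_2)=(2^a+1-2\lambda)s .
\]

The formula $\pi K_1$ fixes $2a+2$ variables. If it leaves some $u_i$ or
$u_i'$ free, then $\lambda\le1/2$. Otherwise, it fixes exactly these
variables. If it gives some $u_i$ and $u_i'$ the same value, then
$\lambda=0$. If it makes $u_0$ false, then $K_2$ requires $y_0$ to be
false, and $\lambda\le1/2$.

In the remaining case, $\pi K_1$ makes $u_0$ true and selects an
assignment to $U$. Every assignment can be selected, by exchanging some
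$u_i$ with $u_i'$. If $F$ holds on a fraction $p$ of the assignments to
$Y$, then $\lambda=(1+p)/2$. Hence $\lambda>3/4$ is attainable if and
only if $F$ is in E-MAJSAT. This proves the first claim, with
$k=2^as-s/2-1$. Likewise, $\lambda=1$ is attainable if and only if
$\exists U\forall Y.F$, which proves the second.

For the third claim, add instead variables $t,f,y_0,u_1',\ldots,u_a'$,
and let
\[
K_2=t\wedge\neg f\wedge(y_0\oplus\cdots\oplus y_b),
\qquad
K_1=K_2\wedge\bigwedge_{i=1}^a(u_i\oplus u_i')\wedge F .
\]
If an assignment to $U$ makes $F$ valid, map $(u_i,u_i')$ to $(t,f)$ or
$(f,t)$ according to the value of $u_i$, and leave the other variables
unchanged. The result is equivalent to $K_2$.

Conversely, let $\sigma K_1\equiv K_2$, so that $K_2$ implies every
conjunct of $\sigma K_1$. Over the models of $K_2$, only $t$ is always
true and only $f$ is always false. Since $b\ge2$, these are also the only
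two variables that always differ. Thus $\sigma$ fixes $t$ and $f$, and
maps each pair $\{u_i,u_i'\}$ onto $\{t,f\}$. This defines an assignment
to $U$. Since $K_2$ depends on each of $y_0,\ldots,y_b$, they all occur
in $\sigma K_1$, and so $\sigma$ permutes them. Any $b$ of them take all
combinations of values in the models of $K_2$. As $K_2\models\sigma F$,
the assignment to $U$ makes $F$ valid.
\end{proof}

The second problem is isomorphic implication, whose complexity for
formulae was left open by Bauland and Hemaspaandra \cite{bh}. It shows
that meeting an arbitrary bound $A$ is $\Sigma^p_2$-hard already for one
source. The third claim is close to results of Borchert and Ranjan
\cite{br} on subfunctions of circuits.

The other mistakes formalized in \cite{lib} are generalization, which
turns $K$ into $K[v/\mathsf{true}]$, and particularization, which turns
$K$ into $v\rightarrow K$. They do not admit compilation, even with
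unlimited time for building the circuit. The proof follows Kautz and
Selman \cite{ks}.

\begin{theorem}
Unless $\NP\subseteq\Ppoly$, it is not the case that every pair of
formulae $K_1,K_2$ has a circuit, of size polynomial in theirs, that
takes $\tau$ as input and decides whether $d(\tau K_1,K_2)=0$. This holds
when $\tau$ ranges over arbitrary substitutions of variables for
variables, over sets of generalizations, or over sets of
particularizations.
\end{theorem}

\begin{proof}
Let $c_1,\ldots,c_h$ be all clauses of three literals over
$y_1,\ldots,y_b$, and let $L=\bigwedge_i(z_i\rightarrow c_i)$, with new
variables $z_i$. A 3CNF formula $F=\bigwedge_{i\in I}c_i$ is satisfiable
if and only if $L\wedge\bigwedge_{i\in I}z_i$ is.

For substitutions, take $K_1=t\wedge L$ and $K_2=\bot$, and let $\tau$
replace $z_i$ by $t$ for all $i\in I$. For generalizations, take $K_1=L$
and $K_2=\bot$, and let $\tau$ replace the same variables by
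$\mathsf{true}$. For particularizations, take $K_1=\neg L$ and
$K_2=\top$, and let $\tau$ add the same variables as premises.

In each case, $d(\tau K_1,K_2)=0$ if and only if $F$ is unsatisfiable.
The formulae $K_1$ and $K_2$ depend only on $b$ and have size polynomial
in it. The assumed circuits would therefore be polynomial-size circuits
for 3SAT.
\end{proof}

\section{Conclusions}

Selecting a renaming by similarity combines a search over names with a
count over models. In the exact problem the two costs compound, giving
$\NP^{\PP}$-completeness. If a small relative error is accepted, the
oracle needed for evaluating one renaming suffices for compiling all of
them. The proof uses only that the mistakes can be inverted and generate
a group of at most exponential order. Among the transformations
formalized in \cite{lib}, this separates injective renamings from all the
others, unless $\NP\subseteq\Ppoly$.

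Some questions remain. The polynomials have not been optimized, and we do
not know the smallest possible size of the compiled circuit. We have not
treated the variant of similarity in \cite{lib} that sums over the
restrictions of the knowledge bases to all subsets of the variables.
Finally, our ranking compares the sources two at a time. We do not know
whether a count such as the number of models of
$\pi_1K_1\oplus\pi_2K_2\oplus\pi_3K_3$ can be compiled with relative
error.

\begin{thebibliography}{99}

\bibitem{at} M.~Agrawal and T.~Thierauf. The formula isomorphism problem.
\emph{SIAM Journal on Computing}, 30(3):990--1009, 2000.

\bibitem{av} V.~Arvind and Y.~Vasudev. Isomorphism testing of Boolean
functions computable by constant-depth circuits. \emph{Information and
Computation}, 239:3--12, 2014.

\bibitem{bs} L.~Babai and E.~Szemer\'edi. On the complexity of matrix
group problems I. In \emph{Proc.\ FOCS}, 1984.

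\bibitem{bh} M.~Bauland and E.~Hemaspaandra. Isomorphic implication.
arXiv:cs/0412062, 2004.

\bibitem{bgp} M.~Bellare, O.~Goldreich, and E.~Petrank. Uniform
generation of NP-witnesses using an NP-oracle. \emph{Information and
Computation}, 163:510--526, 2000.

\bibitem{bcelr} E.~Blais, C.~Canonne, T.~Eden, A.~Levi, and D.~Ron.
Tolerant junta testing and the connection to submodular optimization and
function isomorphism. arXiv:1607.03938, 2016.

\bibitem{br} B.~Borchert and D.~Ranjan. The circuit subfunction relations
are $\Sigma^p_2$-complete. Technical report, Max-Planck-Institut f\"ur
Informatik, 1993.

\bibitem{brs} B.~Borchert, D.~Ranjan, and F.~Stephan. On the
computational complexity of some classical equivalence relations on
Boolean functions. \emph{Theory of Computing Systems}, 31:679--693, 1998.

\bibitem{cdls} M.~Cadoli, F.~M. Donini, P.~Liberatore, and M.~Schaerf.
Preprocessing of intractable problems. \emph{Information and
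Computation}, 176:89--120, 2002.

\bibitem{crist} F.~Cristiano. The complexity landscape of Boolean formula
isomorphism: from graph isomorphism to the second level. ECCC TR26-114,
2026.

\bibitem{dalal} M.~Dalal. Investigations into a theory of knowledge base
revision: preliminary report. In \emph{Proc.\ AAAI}, 1988.

\bibitem{haj} P.~Haj{\l}asz. Sobolev spaces on an arbitrary metric space.
\emph{Potential Analysis}, 5:403--415, 1996.

\bibitem{hlmpz} J.-T. Hsieh, D.~Z. Lee, S.~Mohanty, A.~Putterman, and
R.~Y. Zhang. Sparsifying Cayley graphs on every group. arXiv preprint,
2025.

\bibitem{jvv} M.~Jerrum, L.~Valiant, and V.~Vazirani. Random generation
of combinatorial structures from a uniform distribution.
\emph{Theoretical Computer Science}, 43:169--188, 1986.

\bibitem{ks} H.~Kautz and B.~Selman. Forming concepts for fast inference.
In \emph{Proc.\ AAAI}, 1992.

\bibitem{kps} S.~Khanna, A.~Putterman, and M.~Sudan. Code sparsification
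and its applications. In \emph{Proc.\ SODA}, 2024.

\bibitem{kp} S.~Konieczny and R.~Pino P\'erez. On the logic of merging.
In \emph{Proc.\ KR}, 1998.

\bibitem{ls} M.~Langberg and L.~Schulman. Universal
$\epsilon$-approximators for integrals. In \emph{Proc.\ SODA}, 2010.

\bibitem{lib} P.~Liberatore. Merging locally correct knowledge bases: a
preliminary report. arXiv preprint, December 2002.

\bibitem{lgm} M.~Littman, J.~Goldsmith, and M.~Mundhenk. The
computational complexity of probabilistic planning. \emph{Journal of
Artificial Intelligence Research}, 9:1--36, 1998.

\bibitem{stock} L.~Stockmeyer. On approximation algorithms for \#P.
\emph{SIAM Journal on Computing}, 14:849--861, 1985.

\bibitem{vish} U.~Vishkin. Deterministic sampling: a new technique for
fast pattern matching. \emph{SIAM Journal on Computing}, 20:22--40, 1991.

\end{thebibliography}

\end{document}
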